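# Distributionally Robust Constrained Reinforcement Learning beyond Shortened Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust constrained RL (DRC-RL) asks for a policy that maximizes worst-case reward while meeting $m$ worst-case constraints. It is efficiently solvable for R-contamination with a fail state, where robustness only shortens the horizon. We determine how far this extends.

First, for every family of rectangular uncertainty sets, shortening the horizon is the best polynomial-time algorithm over mixtures of deterministic stationary policies, up to a universal factor in the error, unless P = NP. Second, memory removes this error. For $\chi^2$, KL and total variation balls of radius $O(1-\gamma)$, we attain any fixed accuracy against all history-dependent policies, in time quasi-polynomial in the numbers of states, actions and constraints and in the horizon. The key is a Helly-type theorem: only polylogarithmically many constraints need to be considered at once. Finally, under the Exponential Time Hypothesis, a fully polynomial scheme exists exactly when robustness is a form of discounting.

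## 1 Introduction

A deployed policy often has to respect safety or budget limits in an environment that differs from the one it was trained in. DRC-RL models this by evaluating the reward and each constraint under its own worst-case dynamics (Russel et al., 2020; Wang et al., 2022).

Zhang et al. (2024) obtain strong duality for DRC-RL by mixing deterministic policies. They solve the problem for R-contamination with a fail state by shortening the horizon, and prove that greedy Bellman operators fail in general. They ask which other uncertainty sets are tractable, identify the nonlinearity of the worst case as the likely obstacle, and suggest state augmentation as a possible remedy.

The direct ways of augmenting the state are exponential. With $H=1/(1-\gamma)$, storing the history costs $(|\mathcal S||\mathcal A|)^{O(H\log(1/\epsilon))}$. Storing a promised value for each constraint costs $(H/\epsilon)^{O(m)}$. We show that both exponentials can be avoided at once.

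Our contributions are as follows.

- In Section 3, we determine the best polynomial-time accuracy over mixed policies for **every** family of uncertainty sets, up to a universal constant. A shortened horizon attains it.
- In Section 4, we give an approximation scheme over **all** policies that is quasi-polynomial in $m$ and $H$ simultaneously. It covers the standard divergence balls of radius $O(1-\gamma)$. For total variation with a fail state, it covers every radius.
- In Section 5, we classify the uncertainty sets that admit a fully polynomial scheme over all policies. We also show that radius $(1-\gamma)^{1-\delta}$ already makes constant accuracy NP-hard.

**Notation.** $\Delta(\mathcal S)$ is the probability simplex on $\mathcal S$, and $|q|=\sum_jq_j$. Covers are taken in the $\ell_\infty$ norm. We set $n=|\mathcal S||\mathcal A|(m+1)\lceil H\rceil$, and assume $n\ge16$ and $\epsilon\le1/2$.

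## 2 Preliminaries and Problem Formulation

**Robust Markov Decision Process.** We are given finite sets $\mathcal S,\mathcal A$, an initial distribution $\mu$, a discount $\gamma\in(0,1)$, and compact convex sets $\mathcal P_{s,a}\subseteq\Delta(\mathcal S)$. The *signals* are the reward $g_0$ and the constraint functions $g_1,\dots,g_m$, all mapping $\mathcal S\times\mathcal A$ to $[0,1]$. Write
$$\sigma_{s,a}(v)=\min_{q\in\mathcal P_{s,a}}\langle q,v\rangle .$$
As usual in robust planning, we assume an efficient routine for this minimization.

Following Panaganti et al. (2022) and Zhang et al. (2024), there is an absorbing *fail state* $s_f$ at which all signals vanish. An uncertainty set need not reach it. Total variation (TV) and contamination sets are taken over all of $\mathcal S$, so they do reach it.

**Policies.** At each history, a policy draws an action together with a tag from a finite set. Tags represent memory and are part of the history. The adversary sees the history, including the current draw, and selects a row of $\mathcal P_{s,a}$. The normalized robust values are
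$$V_i^\pi=\inf_{\text{adversary}}\mathbb E\Big[(1-\gamma)\sum_{t\ge0}\gamma^tg_i(s_t,a_t)\Big]\in[0,1].$$
They satisfy the robust Bellman recursion on histories (Iyengar, 2005).

Call this class $\Pi_{\rm all}$. Hiding the tags gives an ordinary randomized history-dependent policy whose values are at least as large. Visible tags are convenient because an initial lottery over policies then averages their value vectors. The class $\Pi_{\rm mix}$ of Zhang et al. (2024) consists of such lotteries over deterministic stationary policies.

**DRC-RL.** For a class $\Pi$, the problem is
$$\max_{\pi\in\Pi}V_0^\pi\quad\text{s.t.}\quad V_i^\pi\ge\tau_i,\quad1\le i\le m. \tag{1}$$
An *$\epsilon$-solution* of a feasible instance is an explicit finite-memory policy in $\Pi$ that is within $\epsilon$ of the optimum and violates each constraint by at most $\epsilon$.

## 3 DRC-RL with Arbitrary Uncertainty Sets

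A *template* is a compact convex set $U$ of nonnegative vectors $q$ with $|q|\le1$. It becomes an uncertainty set when its coordinates, called *outcomes*, are assigned to non-fail states and the missing mass is sent to $s_f$.

Given a family $\mathcal U$ of templates, a *$\mathcal U$-instance* uses at each pair $(s,a)$ either a member of $\mathcal U$ or a single known row. Known rows correspond to radius zero, which the formulation of Zhang et al. (2024) allows.

For each $U$, fix an element $p_U$ of minimum mass. The *shortened-horizon model* replaces $U$ by $p_U$. It is an ordinary constrained MDP with row $p_U/|p_U|$ and discount $\gamma|p_U|$. Denote its values by $\bar V$, and define
$$D(\mathcal U,\gamma)=\sup\big(\bar V_i^\pi-V_i^\pi\big),$$
where the supremum is over all $\mathcal U$-instances, policies and signals.

**Definition 3.1.** A template is *discounting* if it has a coordinatewise least element.

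R-contamination is discounting, and so is a TV ball around a deterministic row. Small TV, KL and $\chi^2$ balls around a row with two or more non-fail successors are not.

**Theorem 3.2.** *There is a universal $c>0$ such that the following holds for every family $\mathcal U$ and every rational $\gamma\in[1/2,1)$, with $D=D(\mathcal U,\gamma)$.*

1. *For any $m$, solving the shortened-horizon model by linear programming gives a $D$-solution over $\Pi_{\rm mix}$. It is also a $D$-solution over $\Pi_{\rm all}$.*
2. *If $D>0$, computing a $cD$-solution over $\Pi_{\rm mix}$ is NP-hard, even with one constraint and two actions.*
3. *$D=0$ if and only if every template in $\mathcal U$ is discounting.*

**Proposition 3.3.** *Let $\gamma\ge1/2$, and let $\mathcal U$ consist of the $\chi^2$ balls of radius $\rho$ whose centers avoid $s_f$, with $p_U$ the center. Then $D=\Theta(\min\{1,\sqrt{\rho H}\})$.*

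The proofs are in Appendix A. Already at radius $\rho\asymp1-\gamma$, every efficient algorithm for mixed policies has constant error. This leaves two questions.

- **(Q1)** Can policies with memory reach arbitrary accuracy at this radius, without a cost exponential in $m$ or $H$?
- **(Q2)** Can memory make any non-discounting set as easy as R-contamination?

## 4 DRC-RL with Divergence Uncertainty Sets

We answer (Q1) positively.

**Assumption 4.1.** For some $\kappa>0$, each $\mathcal P_{s,a}$ is either

- a $\chi^2$, KL or TV ball of radius at most $\kappa(1-\gamma)$, or
- an arbitrary compact convex subset of such a $\chi^2$ ball whose center has at most $\ln n$ successors.

Divergences are measured from $q$ to the center, as in $\mathrm{KL}(q\|P^o)$. For a sense of scale, the contamination levels in the experiments of Zhang et al. (2024) are about $(1-\gamma)/2$ and $1-\gamma$.

**Theorem 4.2.** *Under Assumption 4.1, there is a constant $C=C(\kappa,\epsilon)$ such that the following hold with $k=\lceil(\ln n)^C\rceil$.*

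1. *(Entropy.) The set $\{V^\pi:\pi\in\Pi_{\rm all}\}\subseteq[0,1]^{m+1}$ has an $\epsilon$-cover of size at most $e^k$.*
2. *(Helly property.) If every set of at most $k$ constraints can be satisfied by some policy, then one policy satisfies all $m$ constraints within $\epsilon$.*
3. *(Algorithm.) Algorithm 1 computes an $\epsilon$-solution over $\Pi_{\rm all}$ in time $(n/\epsilon)^{O(k)}$.*

*If no KL balls occur, one can take $C=(1/\epsilon)^{O(1+\kappa)}$.*

No mixing, coverage or Slater condition is needed.

> **Algorithm 1: DRC-RL from small sets of constraints**
>
> 1. Truncate the problem at $T=\lceil H\ln(5/\epsilon)\rceil$ steps.
> 2. For each set $I$ of at most $k$ signals, compute the policy list of Lemma B.6 with accuracy $\epsilon/5$.
> 3. Evaluate every listed policy on all $m+1$ signals.
> 4. By linear programming, return the mixture with the largest truncated reward among those whose truncated constraint values are at least $\tau_i-\epsilon$.

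Under TV balls of a common radius $\beta$, all values are at most $H_\beta/H$, where $H_\beta=1/(1-\gamma(1-\beta))$ is the shortened horizon. Since $\beta H_\beta\le1$, the radius restriction disappears, even when error is measured on this smaller scale.

**Corollary 4.3.** *Suppose every non-fail pair has a TV ball of radius $\beta$. For all $\beta$ and $\gamma$, an $(\epsilon H_\beta/H)$-solution over $\Pi_{\rm all}$ can be computed in time $\exp\big((\ln n)^{\operatorname{poly}(1/\epsilon)}\big)$.*

The proofs are in Appendix B. The main work is the entropy bound, which has three ingredients.

First, a robust value is an expected return minus a penalty for each fluctuation of the value itself. This fixed-point equation can be solved to accuracy $\epsilon$ by a number of iterations that does not depend on $H$.

Second, if an iterate takes at most $e^M$ values, the whole trajectory reveals at most $M$ nats about it. This bounds its fluctuations in all $m+1$ coordinates at once.

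Third, sampling compresses the resulting penalties. The next iterate can therefore be rounded to a set of $e^{\operatorname{poly}(M)}$ vectors, and this set is the same for every policy.

## 5 On the Intractability of DRC-RL beyond Discounting

The answer to (Q2) is negative for every non-discounting set. Recall that the Exponential Time Hypothesis (ETH) rules out $2^{o(N)}$-time algorithms for 3-coloring graphs with $N$ vertices (Impagliazzo et al., 2001).

**Theorem 5.1.** *Fix a non-discounting template $U$ and a rational $\gamma\in(0,1)$. Under ETH, no algorithm computes $\epsilon$-solutions over $\Pi_{\rm all}$ for $\{U\}$-instances in time $(n/\epsilon)^{o(\log(n/\epsilon))}$.*

**Corollary 5.2.** *Assume ETH and fix a rational $\gamma\in[1/2,1)$. For either policy class, DRC-RL on $\mathcal U$-instances can be solved in time polynomial in the input size and $1/\epsilon$ if and only if every template in $\mathcal U$ is discounting.*

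This confirms the suggestion of Zhang et al. (2024) that nonlinearity is the obstacle. It applies to every algorithm, including gradient methods and greedy methods on augmented state spaces.

The radius in Theorem 4.2 cannot be enlarged by any power of the horizon, unless NP has quasi-polynomial algorithms.

**Theorem 5.3.** *There is a universal $\epsilon_0>0$ such that, for every $\delta\in(0,1)$, computing an $\epsilon_0$-solution over $\Pi_{\rm all}$ is NP-hard for $\chi^2$ or KL balls of radius $(1-\gamma)^{1-\delta}$. This holds with $H$ polynomial in the input size.*

The proofs are in Appendix C.

## 6 Related Works

**Constrained RL and Robust RL.** Constrained MDPs are linear programs over occupancy measures (Altman, 1999). Rectangular robust MDPs admit dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). Suilen and Pérez (2026) classify the complexity of unconstrained polytopic robust MDPs by their type of rectangularity.

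**DRC-RL.** Ma et al. (2025) exhibit a duality gap for randomized stationary policies. Kitamura et al. (2026) prove NP-hardness for stationary policies with many constraints, using particular uncertainty sets. Theorem 3.2 uses one constraint, applies to each family of sets, and has a matching upper bound. Ganguly and Ghosh (2025) show that memory can help. Their budget-augmented algorithm handles one constraint and competes with policies that satisfy it on every trajectory, whereas Theorem 4.2 competes with the optimum of (1).

**Multi-objective games.** Chen et al. (2013) and Hahn et al. (2017) prove PSPACE-hardness for multi-objective stochastic games and interval MDPs, and give value-iteration methods. Lemma B.6 is a discretized form of the classical recursion on promised values (Abreu et al., 1990; Chen et al., 2013), and we claim no novelty for it.

**Techniques.** Lemma B.3 is a discrete version of the weighted-norm Picard argument for backward stochastic differential equations (Pardoux and Peng, 1990). Such equations describe ambiguity at our scaling (Chen and Epstein, 2002). We also use Maurey's sampling argument (Pisier, 1981), entropy bounds on the variation of posterior martingales (Neyman, 2013), and constraint sampling (Clarkson, 1995). Approximate Helly theorems in Euclidean space appear in Adiprasito et al. (2020). The new step is Lemma B.4, which compresses the Picard iterates uniformly over all policies.

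## 7 Conclusion

Under ETH, DRC-RL has a fully polynomial scheme exactly when robustness is discounting. For other sets, a shortened horizon remains essentially optimal over mixed policies. At radius $O(1-\gamma)$, memory reaches any fixed accuracy in quasi-polynomial time, however many constraints there are.

These results concern planning in a known model, and the exponent $C$ is far too large for practical use. We leave open whether polynomial time is possible at each fixed accuracy. Theorem 4.2 also does not cover TV or contamination sets without a fail state.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 3.2

**Part 1.** The occupancy measures of an ordinary MDP form a polytope whose vertices come from deterministic stationary policies (Altman, 1999). Solve the linear program for the shortened-horizon model, and decompose its solution into vertices. The claim follows from $V\le\bar V\le V+D$.

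**Part 3.** A least element of $U$ must be $p_U$, and it minimizes $\langle q,v\rangle$ for every $v\ge0$. So $D=0$ when all templates are discounting. Otherwise, some $q\in U$ and some outcome $j$ satisfy $q_j<p_{U,j}$. Use $U$ once, and pay reward one forever after outcome $j$ only. This gives $D\ge\gamma(p_{U,j}-q_j)>0$.

**Part 2.** We extract a finite gadget from an almost worst instance, and use it to encode Max-Cut.

*Step 1: a shallow tree.* Consider finite trees in which each internal node $u$ has a reward $r_u\in[0,1]$, a template from $\mathcal U$ or a known row, and one child per outcome. Write $p_u$ for the minimum-mass row at $u$. Leaves carry values in $[0,1]$, and internal values are
$$x_u=(1-\gamma)r_u+\gamma\sigma_u(x).$$

Set $w=\nu=1$ at the root. The child of $u$ at outcome $j$ has $w=w_u\gamma p_{u,j}$ and $\nu=\nu_u\gamma|p_u|$. Define the *loss* of the tree as
$$\sum_{u\text{ internal}}w_u\gamma\big(\langle p_u,x\rangle-\sigma_u(x)\big).$$
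By telescoping, this is the shortened-horizon value of the root minus its robust value.

Revealing a policy's randomness in advance can only lower $V$, and leaves $\bar V$ unchanged. So deterministic policies with a fixed initial state suffice in the definition of $D$. Unrolling them gives trees with loss arbitrarily close to $D$.

Call a tree *shallow* if it has depth one, or if $\nu\ge1/2$ at all its nodes. Let $D_0$ be the supremum of the loss over shallow trees. We show by induction on depth that every tree has loss at most $4D_0$.

Siblings have equal $\nu$, so the nodes with $\nu\ge1/2$ form a shallow tree, whose leaves $u$ keep their values $x_u$. It contributes at most $D_0$, and its leaves satisfy $\sum_uw_u/\nu_u=1$. The single steps taken at these leaves therefore contribute at most $D_0$ in total. Their children have $\nu<1/2$, hence total weight $w$ at most $1/2$. By induction, the remaining subtrees contribute at most $2D_0$.

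Thus $D\le4D_0$, and we may fix a shallow tree with loss at least $D/5$.

*Step 2: removing the loss.* There are leaf values $X\in[1,2]$ under which all siblings have equal values. For depth one, take $X=1$. Otherwise put $X=1$ at the root, and give each child of $u$ the value
$$\frac{X_u-(1-\gamma)r_u}{\gamma|p_u|}.$$
Induction gives $1\le X\le1/\nu\le2$. Since $p_u$ has minimum mass, it is a worst case against equal values. So the robust and shortened-horizon values agree at $X$.

For $y\in[0,1]$, let $\Phi(y)$ be the robust root value with leaf values $x+2y(X-x)$. Let $\bar\Phi\ge\Phi$ be its shortened-horizon counterpart, which is affine. We have $\Phi(1/2)=\bar\Phi(1/2)$ and $\Phi(0)\le\bar\Phi(0)-D/5$. Hence
$$G:=2\Phi(1/2)-\Phi(0)-\Phi(1)\ge D/5 .$$
By continuity, we may make the rewards, known rows and leaf values rational, while keeping $G\ge D/6$ and $0\le x\le X\le2$ at the leaves.

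*Step 3: the reduction.* There are constants $\theta_0<\theta_1$ for which it is NP-hard to distinguish graphs with maximum cut fraction at least $\theta_1$ from those with at most $\theta_0$ (Håstad, 2001).

For each vertex, create an absorbing state whose two actions pay $(g_0,g_1)=(1,0)$ and $(0,1)$. Add absorbing states $\top$ and $\bot$ that pay $(1,1)$ and $(0,0)$. For each edge, create a copy of the tree, with no choices.

- An internal node $u$ pays $\gamma r_u/4$ to both signals.
- A leaf pays nothing. It moves to each endpoint of the edge with probability $(X-x)/4$, to $\top$ with probability $x/4$, and otherwise to $\bot$.

Let $\mu$ be uniform on the roots. A deterministic stationary policy is a cut. If a fraction $y$ of an edge's endpoints use the first action, its root has values $\frac\gamma4\Phi(y)$ and $\frac\gamma4\Phi(1-y)$. A cut of fraction $\theta$ therefore has $V_0+V_1=2f(\theta)$, where
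$$f(\theta)=\tfrac\gamma8\big(\Phi(0)+\Phi(1)+G\theta\big).$$

Let $\eta=f(\theta_1)-f(\theta_0)\ge(\theta_1-\theta_0)D/96$, and fix a rational $\tau_1\in[f(\theta_1)-\eta/2,f(\theta_1)]$. Suppose some cut has fraction at least $\theta_1$. Mixing it equally with its complement gives both signals at least $f(\theta_1)$. Any $\eta/2$-solution then has
$$V_0+V_1\ge2f(\theta_1)-3\eta/2>2f(\theta_0),$$
so one of its components is a cut of fraction above $\theta_0$.

The tree and $\tau_1$ depend only on $(\mathcal U,\gamma)$, so the reduction is polynomial. Take $c=(\theta_1-\theta_0)/192$. ∎

### A.2 Proof of Proposition 3.3

Run a policy in the nominal model. Let $x_t$ be its robust continuation value, and let $v_t$ be the variance of $x_{t+1}$ given the history and the draw at time $t$. The Bellman recursion and Jensen's inequality give
$$\mathbb Ex_t^2\le1-\gamma+\gamma\,\mathbb Ex_{t+1}^2-\gamma\,\mathbb Ev_t .$$
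Hence $\sum_t\gamma^{t+1}\mathbb Ev_t\le1$. By Cauchy–Schwarz,
$$\bar V-V\le\sum_t\gamma^{t+1}\mathbb E\sqrt{\rho v_t}\le\sqrt{\rho H}.$$

For the lower bound, toss $\lfloor H\rfloor$ fair coins, and then pay one forever if at least half were heads. The adversary can bias each coin by $b=\frac12\min\{\sqrt\rho,H^{-1/2}\}$. By the standard binomial estimate, this lowers the success probability by $\Omega(b\sqrt H)$. Finally, $\gamma^{\lfloor H\rfloor}\ge1/4$. ∎

## Appendix B. Proofs for Section 4

We work with $T$ steps and the vector return
$$R=\sum_{t<T}c_t\,g(s_t,a_t)\in[0,1]^d,\qquad d=m+1,$$
where $c_t\ge0$ and $\sum_tc_t\le1$. Until Section B.5, $V^\pi$ denotes the vector of robust values of $R$. Fix $K\ge1$, and put $\rho=K/T$ and $\Lambda=\ln(nT)\ge2$.

### B.1 Preliminary

Call an uncertainty set $\mathcal P$ *regular* if there are a reference distribution $p$ and a set $F$ of at most $\Lambda$ states such that:

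- **(R1)** $\chi^2(q\|p)\le\rho$ for all $q\in\mathcal P$.
- **(R2)** If a Markov kernel $\Gamma$ preserves $p$ and fixes each state of $F$, then $q\Gamma\in\mathcal P$ for all $q\in\mathcal P$.

Sections B.1–B.3 assume that every $\mathcal P_{s,a}$ is regular. Define the *penalty*
$$\psi(v)=\langle p,v\rangle-\sigma(v)=\max_{q\in\mathcal P}\langle p-q,v\rangle .$$
It is positively homogeneous and is unchanged by adding a constant to $v$. We apply it coordinatewise to vector-valued functions.

**Lemma B.1.** *Let $(\omega,\omega')$ be a coupling of $p$ with itself such that $\omega=\omega'$ whenever either lies in $F$. Then*
$$|\psi(v)-\psi(v')|\le\sqrt\rho\,\|v(\omega)-v'(\omega')\|_2 .$$

*Proof.* Let $q$ attain $\psi(v)$, and put $L=q/p$. Let $\Gamma$ be the conditional law of $\omega'$ given $\omega$, taken to be the identity at $p$-null states. By (R2),
$$\psi(v')\ge\langle p-q\Gamma,v'\rangle=\mathbb E[(1-L(\omega))v'(\omega')].$$
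Hence $\psi(v)-\psi(v')\le\mathbb E[(1-L(\omega))(v(\omega)-v'(\omega'))]$. Apply Cauchy–Schwarz and (R1), and then exchange the roles of $v$ and $v'$. ∎

**Lemma B.2 (Maurey).** *For finite $\mathcal N\subseteq[-B,B]^\ell$, the set $\operatorname{conv}\mathcal N$ contains a $\xi$-cover of itself of log-size at most $\lceil2B^2\xi^{-2}\ln(4\ell)\rceil\ln|\mathcal N|$.*

*Proof.* Write a point of the hull as an expectation, and average $\lceil2B^2\xi^{-2}\ln(4\ell)\rceil$ independent samples. By Hoeffding's inequality and a union bound, the average is within $\xi$ with positive probability. ∎

### B.2 A fixed point reached in few iterations

Fix a policy and run it under the reference rows. All expectations below refer to this finite probability space.

Let $\mathcal F_t$ be the history up to $s_t$, and let $\mathcal G_t$ also include the action and tag at time $t$. Write $p_t$ and $\psi_t$ for the reference row and penalty at $(s_t,a_t)$. For a random variable $Y$, define
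$$D_tY(j)=\mathbb E[Y\mid\mathcal G_t,s_{t+1}=j]-\mathbb E[Y\mid\mathcal G_t],\qquad \Psi(Y)=R-\sum_{t<T}\psi_t(D_tY).$$
By (R1), states with $p_t(j)=0$ play no role.

For one coordinate, put $\theta=1+8\rho$ and
$$u_t(Y)=\mathbb E\big[D_tY(s_{t+1})^2\big],\qquad\|Y\|_*^2=\sum_{t<T}\theta^{2t}u_t(Y).$$
Martingale differences are orthogonal, so
$$\sum_{t\ge j}u_t(Y)\le\mathbb E(Y-Z)^2\quad\text{for every $\mathcal G_j$-measurable }Z. \tag{2}$$
In particular, the seminorm $\|\cdot\|_*$ satisfies $\|Y\|_*\le e^{8K}\|Y\|_2$.

**Lemma B.3.** *$\Psi$ has a fixed point $Y^*$ with $\mathbb EY^*=V^\pi$. In each coordinate,*
$$\|\Psi(Y)-\Psi(Y')\|_*\le\tfrac12\|Y-Y'\|_*,\qquad|\mathbb E\Psi(Y)-\mathbb E\Psi(Y')|\le\sqrt K\,\|Y-Y'\|_* .$$

*Proof.* Let $y_t$ be the robust value of the whole return given $\mathcal F_t$. Then $y_T=R$ and
$$y_t=\mathbb E[y_{t+1}-\psi_t(y_{t+1})\mid\mathcal F_t],$$
where $\psi_t$ treats $y_{t+1}$ as a function of $s_{t+1}$. Set $Y^*=R-\sum_t\psi_t(y_{t+1})$. Then $\mathbb EY^*=V^\pi$, and $\mathbb E[Y^*\mid\mathcal F_{t+1}]-y_{t+1}$ is $\mathcal G_t$-measurable. Thus $\psi_t(D_tY^*)=\psi_t(y_{t+1})$, and $Y^*$ is a fixed point.

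Write $Z=\Psi(Y)-\Psi(Y')=\sum_t\delta_t$ and $u_t=u_t(Y-Y')$. Each $\delta_t$ is $\mathcal G_t$-measurable, and $\mathbb E\delta_t^2\le\rho u_t$ by Lemma B.1. Cauchy–Schwarz now gives the second inequality.

By (2) and weighted Cauchy–Schwarz,
$$A_j:=\sum_{t\ge j}u_t(Z)\le\mathbb E\Big(\sum_{t>j}\delta_t\Big)^2\le\Big(\sum_{t>j}\theta^{-t}\Big)\sum_{t>j}\theta^t\rho u_t\le\frac{\theta^{-j}}8\sum_{t>j}\theta^tu_t .$$
We have $\|Z\|_*^2=\sum_jb_jA_j$, where $b_0=1$ and $b_j=\theta^{2j}-\theta^{2j-2}$ for $j\ge1$. For $t\ge1$,
$$\sum_{j<t}b_j\theta^{-j}=\theta^{t-1}+\theta^{t-2}-\theta^{-1}\le2\theta^t .$$
Therefore $\|Z\|_*^2\le\frac14\sum_t\theta^{2t}u_t$. ∎

### B.3 Compressing the iterates

Say that $\mathcal N$ has *complexity at most $M$* if $\mathcal N\subseteq[-M,M]^d$ and $\ln|\mathcal N|\le M$.

**Lemma B.4.** *There is an absolute constant $c_1$ with the following property. Let $\eta\in(0,1)$, and let $\mathcal N$ have complexity at most $M$, where $M\ge\max\{\Lambda,K,1/\eta\}$. Then there is a set $\mathcal N'$ of complexity at most $M^{c_1}$ such that, for every policy and every $\mathcal N$-valued $Y$, some $\mathcal N'$-valued $Y'$ satisfies*
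$$\|Y'_i-\Psi(Y)_i\|_2\le\eta\quad\text{for all }i .$$

*Proof.* Let $\mathcal C=\operatorname{conv}(\mathcal N\cup-\mathcal N)$.

*Step 1: the total fluctuation is small.* Let $b_t(j)\in[0,2]$ be the $\ell_1$ distance between the laws of $Y$ given $(\mathcal G_t,s_{t+1}=j)$ and given $\mathcal G_t$. Then $D_tY(j)\in b_t(j)\,\mathcal C$. Put $I_t=\sum_jp_t(j)b_t(j)^2$.

By Pinsker's inequality, $I_t$ is at most twice the mutual information between $Y$ and $s_{t+1}$ at the current history. The chain rule gives
$$\mathbb E\Big[\sum_{t'\ge t}I_{t'}\Bigm|\mathcal G_t\Big]\le2\ln|\mathcal N|\le2M .$$
Consequently,
$$\mathbb E\Big(\sum_tI_t\Big)^2\le2\,\mathbb E\sum_tI_t\sum_{t'\ge t}I_{t'}\le8M^2 .$$
Put $J_t=I_t+1/T$ and $Q=\sum_tJ_t$. Then $Q\ge1$ and $\mathbb EQ^2\le16M^2$.

Call $Z:\mathcal S\to\mathbb R^d$ *admissible* at a pair with reference $p$ if $Z(j)=\alpha(j)z(j)$, where
$$z(j)\in\mathcal C,\qquad\alpha(j)\in\{1,2,4,\dots\}\cap[1,4\sqrt T],\qquad\sum_jp(j)\alpha(j)^2\le5 .$$
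The function $Z_t=D_tY/\sqrt{J_t}$ is admissible. To see this, round $b_t(j)/\sqrt{J_t}\le2\sqrt T$ up to a power of two that is at least one.

*Step 2: admissible functions have few penalty vectors.* Fix $\xi\in(0,1)$. Apply Lemma B.2 and round coordinates toward zero. This gives a $2\xi$-cover $\mathcal N_1\subseteq(\xi\mathbb Z\cap[-M,M])^d$ of $\mathcal C$, with $\ln|\mathcal N_1|\le\operatorname{poly}(M/\xi)$.

For admissible $Z$, replace each $z(j)$ by a nearest point $\hat z(j)\in\mathcal N_1$. The result $\hat Z=\alpha\hat z$ satisfies $\|Z_i-\hat Z_i\|_{L^2(p)}\le5\xi$ for all $i$. Define the *profile* of $Z$ by
$$\phi(i,a',x)=a'^2\;p\{j\notin F:\ \alpha(j)=a',\ \hat z_i(j)=x\}.$$
The number of pairs $(a',x)$ is at most $G=(3+\log_2T)(2M/\xi+1)\le\operatorname{poly}(M/\xi)$.

The profile is a sum over $j\notin F$ of $p(j)\alpha(j)^2$ times a 0/1 vector determined by $(\alpha(j),\hat z(j))$. Thus $\phi/5$ lies in the convex hull of a fixed set of at most $1+G|\mathcal N_1|$ such vectors, in dimension at most $dG$. By Lemma B.2, the profiles fall into $e^{\operatorname{poly}(M/\xi)}$ classes of diameter at most $\zeta=\xi^2/(2GM^2)$.

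The *type* of $Z$ consists of its state-action pair, its profile class, and the values $(\alpha(j),\hat z(j))$ for $j\in F$. There are $e^{\operatorname{poly}(M/\xi)}$ types.

Suppose $Z$ and $Z'$ have the same type, and fix $i$. Couple $p$ with itself diagonally on $F$. Off $F$, use a maximal coupling of the values $(\alpha,\hat z_i)$ and $(\alpha',\hat z_i')$. At a value $(a',x)$, the unmatched mass lies on one side only and is at most $\zeta/a'^2$. Hence
$$\mathbb E\big(\hat Z_i(\omega)-\hat Z'_i(\omega')\big)^2\le2\sum_{a',x}\frac{\zeta}{a'^2}\,a'^2M^2\le\xi^2 .$$
Lemma B.1 gives $|\psi(Z_i)-\psi(Z_i')|\le11\xi\sqrt\rho$.

Let $\mathcal N_2$ contain $\psi(Z)/\sqrt\rho$ for one representative of each type. It is an $11\xi$-cover of all the vectors $\psi(Z)/\sqrt\rho$ with $Z$ admissible. By Lemma B.1, all these vectors lie in $[-3M,3M]^d$.

*Step 3: summing over time.* We have
$$\Psi(Y)=R-\sum_t\sqrt{\rho J_t}\;\frac{\psi_t(Z_t)}{\sqrt\rho},\qquad\sum_t\sqrt{\rho J_t}\le\sqrt{KQ}.$$
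In particular, $|\Psi(Y)_i|\le4M\sqrt{KQ}$. With $Q_0=512KM^4/\eta^2$,
$$\mathbb E\big[\Psi(Y)_i^2\,\mathbf 1\{Q>Q_0\}\big]\le16M^2K\,\mathbb EQ^2/Q_0\le\eta^2/2 .$$

Put $W=\sqrt{KQ_0}$ and $\xi=\eta/(44W)$. On the event $Q\le Q_0$, the vector $\Psi(Y)$ is within $\eta/4$ of the polytope
$$\operatorname{conv}\big(\{0\}\cup\{g(s,a)\}_{s,a}\big)-W\operatorname{conv}\big(\{0\}\cup\mathcal N_2\big).$$
This polytope has $e^{\operatorname{poly}(M)}$ vertices, with coordinates bounded by $\operatorname{poly}(M)$. Let $\mathcal N'$ consist of $0$ and the $\eta/4$-cover given by Lemma B.2. It has complexity $\operatorname{poly}(M)$ and depends on neither the policy nor $Y$.

Let $Y'$ be a point of $\mathcal N'$ nearest to $\Psi(Y)$ when $Q\le Q_0$, and let $Y'=0$ otherwise. The mean squared error in each coordinate is at most $\eta^2/4+\eta^2/2\le\eta^2$. ∎

**Proposition B.5.** *If all uncertainty sets are regular, then $\{V^\pi:\pi\in\Pi_{\rm all}\}$ has an $\epsilon$-cover of log-size at most $\Lambda^{(e^K/\epsilon)^{O(1)}}$.*

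*Proof.* Let $\eta=\epsilon e^{-8K}/(10\sqrt K)$, $L=\lceil\log_2(1/\eta)\rceil$ and $M_0=\max\{\Lambda,K,1/\eta\}$. Starting from $\mathcal N^0=\{0\}$, Lemma B.4 gives sets $\mathcal N^l$ of complexity at most $M_0^{c_1^l}$. For each policy, it also gives $\mathcal N^l$-valued variables $Y^l$ with $\|Y_i^{l+1}-\Psi(Y^l)_i\|_2\le\eta$.

Fix a coordinate. Since $\Psi(0)=R$, Lemma B.3 gives $\|Y^*\|_*\le2e^{8K}$. It also gives
$$\|Y^{l+1}-Y^*\|_*\le\tfrac12\|Y^l-Y^*\|_*+e^{8K}\eta .$$
Thus $\|Y^L-Y^*\|_*\le4e^{8K}\eta$, and
$$|\mathbb EY^{L+1}-V^\pi|\le\eta+4\sqrt K\,e^{8K}\eta\le\epsilon/2 .$$

The vector $\mathbb EY^{L+1}$ lies in $\operatorname{conv}\mathcal N^{L+1}$. Cover this hull within $\epsilon/2$ by Lemma B.2. The size bound follows from $L=O(K+\log(1/\epsilon))$ and $M_0\le\Lambda^{O(L)}$. ∎

### B.4 From covers to policies

The next two lemmas hold for arbitrary uncertainty sets.

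**Lemma B.6.** *Let $I$ be a set of at most $k$ signals. In time $(nT/\epsilon)^{O(k)}$, one can compute a list of finite-memory policies such that, for every policy $\pi$, some mixture of the list has value at least $V_i^\pi-\epsilon$ for all $i\in I$.*

*Proof.* Treat the draw from $\mu$ as an extra step $t=-1$ from a dummy state. Let $\delta=\epsilon/(2T+2)$, and call the points of $(\delta\mathbb Z\cap[-1,1])^I$ *promises*. We build sets $L_t(s)$ of promises backward, starting from $L_T(s)=\{0\}$.

For a promise $y$ and an action $a$, consider the slack
$$\min_{i\in I}\Big\{c_tg_i(s,a)+\sigma_{s,a}\big(j\mapsto\mathbb E_{y'\sim\nu_j}y'_i\big)-y_i\Big\},\qquad\nu_j\in\Delta(L_{t+1}(j)).$$
It is concave and Lipschitz in $(\nu_j)_j$. The subgradient method maximizes it within $\delta$ in time polynomial in the number of variables and $1/\delta$. If the slack found is nonnegative, put $y$ in $L_t(s)$ and store $a$ and $(\nu_j)_j$.

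A policy holding promise $y$ plays the stored action, observes $j$, and draws its next promise from $\nu_j$. By backward induction, its value is at least $y$.

Conversely, every continuation value vector at $(t,s)$ is dominated, up to $2\delta(T-t)$, by a point of $\operatorname{conv}L_t(s)$. To prove this, condition on the first action and tag, and let $x$ be the resulting value vector. Round $x-2\delta(T-t-1)-\delta$ down to a promise. By induction, this promise admits slack at least $\delta$, so it is stored. Now average over the action and tag.

The required list consists of the policies started from the promises in $L_{-1}$. ∎

**Lemma B.7.** *Let $\mathcal V$ be an $\epsilon$-cover of all value vectors, let $k>\epsilon^{-1}\ln|\mathcal V|$, and let $z\in(-\infty,1]^d$. Suppose that each set $I$ of at most $k$ signals has a policy $\pi_I$ with $V_i^{\pi_I}\ge z_i$ for $i\in I$. Then some mixture of the $\pi_I$ has value at least $z_i-3\epsilon$ for every $i$.*

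*Proof.* Fix a distribution $\lambda$ on the signals. For $v\in\mathcal V$, let $B_v=\{i:v_i<z_i-\epsilon\}$. Since $|\mathcal V|e^{-\epsilon k}<1$, some sample $I$ of $k$ draws from $\lambda$ meets every $B_v$ with $\lambda(B_v)>\epsilon$.

Take $v\in\mathcal V$ within $\epsilon$ of $V^{\pi_I}$. Then $B_v$ misses $I$, so $\lambda(B_v)\le\epsilon$. We have $V_i^{\pi_I}-z_i\ge-2\epsilon$ outside $B_v$, and $V_i^{\pi_I}-z_i\ge-1$ inside it. Hence $\langle\lambda,V^{\pi_I}-z\rangle\ge-3\epsilon$. As $\lambda$ was arbitrary, the minimax theorem gives the mixture. ∎

### B.5 Proofs of Theorem 4.2 and Corollary 4.3

We first reduce each set in Assumption 4.1 to a regular one. Let $P$ be its center and $\beta$ its radius.

**$\chi^2$ balls.** Take $p=P$ and $F=\emptyset$. Condition (R2) is the data-processing inequality. For an arbitrary subset of a ball with small support, take $F$ to be that support. In both cases $\rho\ge\beta$ suffices.

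**TV balls.** Let $p=(P+\beta\delta_{s_f})/(1+\beta)$ and
$$\mathcal P'=\{q\in\Delta(\mathcal S):q\le(1+\beta)p\}.$$
This set lies inside the TV ball. It satisfies (R2), and $\chi^2(q\|p)=\sum_jq_j^2/p_j-1\le\beta$ on it.

Given $q$ in the TV ball, replace it by $\min(q,P)$ off $s_f$, and send the remaining mass to $s_f$. The new row is in $\mathcal P'$. Its expected continuation value is no larger, because continuation values are nonnegative and vanish at $s_f$. So replacing the ball by $\mathcal P'$ changes no value.

**KL balls.** For $B\ge e^2$, let $\mathcal P'$ consist of the rows of the ball with $q\le BP$. It satisfies (R2) with $p=P$.

Let $f(x)=x\ln x-x+1$. Since $(x-1)^2\le2Bf(x)$ on $[0,B]$, every row of $\mathcal P'$ has $\chi^2(q\|P)\le2B\beta$. Since $f(x)\ge x(\ln B-1)$ for $x>B$, any row of the ball has mass at most $\beta/(\ln B-1)$ in excess of $BP$.

Move this excess to states where $q<P$, without exceeding $P$ there. Every likelihood ratio moves toward one, so the new row is in $\mathcal P'$. Replacing all KL balls in this way changes the $T$-step values by at most $T\kappa(1-\gamma)/(\ln B-1)$.

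*Proof of Theorem 4.2.* Put $\epsilon'=\epsilon/5$, $c_t=(1-\gamma)\gamma^t$ and $T=\lceil H\ln(1/\epsilon')\rceil$. Truncation lowers each value by at most $\epsilon'$, and
$$T\kappa(1-\gamma)\le K_0:=(1+\kappa)(1+\ln(1/\epsilon')).$$
If there are no KL balls, take $K=K_0$. Otherwise take $\ln B=2+2K_0/\epsilon'$ and $K=2BK_0$.

The replacements above give a regular model whose values are within $\epsilon'/2$ of the truncated values. By Proposition B.5, the truncated value vectors of the original model have an $\epsilon'$-cover $\mathcal V$. For a suitable $C(\kappa,\epsilon)$, we have $\ln|\mathcal V|<\epsilon'k$. When $K=K_0$, we may take $C=(1/\epsilon)^{O(1+\kappa)}$. This proves part 1.

Part 2 follows from Lemma B.7 with $z_0=0$ and $z_i=\tau_i-\epsilon'$.

For part 3, let $\pi$ be any feasible policy and put $z=V^\pi-2\epsilon'$. By Lemma B.6, for each $I$ some mixture of the list for $I$ has truncated values at least $z$ on $I$. By Lemma B.7, a mixture of all the lists has truncated values at least $V^\pi-5\epsilon'$ in every coordinate. So the linear program returns an $\epsilon$-solution.

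There are $(n/\epsilon)^{O(k)}$ listed policies, each with $(n/\epsilon)^{O(k)}$ memory states. Each is evaluated by robust backward induction. This gives the running time. ∎

*Proof of Corollary 4.3.* A worst-case row can always be chosen with non-fail mass at most $1-\beta$. So values are at most $H_\beta/H$, and the Bellman recursion contracts by $\gamma(1-\beta)$. Truncation at $T=\lceil H_\beta\ln(2/\epsilon)\rceil$ therefore costs at most $\epsilon H_\beta/(2H)$.

Both $\beta T$ and $T/H_\beta$ are at most $K:=1+\ln(2/\epsilon)$. Use the weights $c_t=\gamma^t/T$, and solve the truncated problem to accuracy $\epsilon/(2K)$ by Proposition B.5 and Lemmas B.6 and B.7. Multiplying by $T/H$ restores the original normalization. The error from this step is at most $\epsilon H_\beta/(2H)$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proofs of Theorem 5.1 and Corollary 5.2

Let $p=p_U$. Since $U$ is not discounting, there are $q\in U$ and an outcome $j$ with $q_j<p_j$.

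Given a graph with $N$ vertices, split the vertices into $b=\lceil\sqrt N\rceil$ blocks of size at most $b$. A *label* is a block together with a proper 3-coloring of it. We may assume that every block has a label. Two labels are *compatible* if they are equal, or if they belong to different blocks and their union is a proper coloring. There is one constraint for each of the $m\le b3^b$ labels, and $g_0=0$.

**Construction.** A run consists of $b$ rounds, each using $U$ once. A uniformly random block is then drawn, and the agent names a label of that block. Rewards are paid only at this last step. States also record the last outcome, so distinct outcomes lead to distinct states. The run starts on the main track or the spare track, with equal probability.

- *Main track.* In round $t$, the agent selects a label $a_t$ of block $t$. Outcome $j$ keeps the run on the main track. Every other outcome moves it to a side track that remembers $a_t$. At the end of the main track, the signal of the named label receives one.
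- *Side track.* The remaining rounds involve no choices. The signal of the named label receives one if that label is compatible with the remembered one.
- *Spare track.* The rounds involve no choices. Every signal except that of the named label receives one.

The instance has size $2^{O(b)}$. Put $Z=(1-\gamma)\gamma^{b+1}|p|^b$.

**Colorable graphs.** Use the labels of one proper coloring throughout. In each round, all outcomes then have equal continuation values, so $p$ is a worst case. A label of the coloring has value $\frac Z2\cdot\frac1b+\frac Z2(1-\frac1b)$. Any other label has value $0+\frac Z2$. So every constraint has value $Z/2$.

**Non-colorable graphs.** Fix any policy. Against signal $i$, let the adversary use $q$ in those main-track rounds where $a_t$ is incompatible with $i$, and $p$ everywhere else. We bound the sum of the $m$ resulting values. The spare track contributes $(m-1)Z/2$.

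A trajectory that starts on the main track pays at most one signal $i$. If it pays $i$, it did not leave the main track in a round where the adversary for $i$ used $q$. Its probability under that adversary is therefore at most its probability under $p$. These trajectories contribute at most $Z/2$.

Given a main-track start, the run stays there with probability $p_j^b$ under $p$. Its selections then include an incompatible pair $a_t,a_{t'}$. With probability $1/b$, block $t$ is drawn, and every label of that block is incompatible with $a_t$ or with $a_{t'}$. The probability of such a trajectory is multiplied by at most $q_j/p_j$. Hence some signal has value at most $Z/2-\eta$, where
$$\eta=\frac{(1-\gamma)\gamma^{b+1}p_j^b\,(1-q_j/p_j)}{2bm}=2^{-O(b)} .$$

**Conclusion.** Choose rational thresholds in $[Z/2-\eta/4,Z/2]$ and a rational $\epsilon\in[\eta/8,\eta/4]$. Run the supposed algorithm up to its time bound, and evaluate its output by backward induction. This decides 3-colorability in time $2^{o(b^2)}=2^{o(N)}$, contradicting ETH.

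Corollary 5.2 follows from this and Theorem 3.2, since ETH implies P ≠ NP. ∎

### C.2 Proof of Theorem 5.3

For some $\delta_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic (Petrank, 1994). For a graph with $N$ vertices, take $H=N^{\lceil3/\delta\rceil}$ and $\rho=H^{\delta-1}$. Let $L$ be the least odd integer that is at least $N/\rho$.

**Construction.** The vertices are visited in order. At vertex $v$, the agent selects a color $c_v$, and then $L$ nominally fair coins are tossed. If most are heads, the run proceeds to the next vertex. Otherwise it is absorbed in a state $(v,c_v)$. After the last vertex, it is absorbed in a final state. The states record only the current vertex, color and coin counts, so the instance has polynomial size.

There is a constraint for each edge $uv$ and each ordered pair of distinct colors $(c,c')$. Its signal is zero at the absorbing states $(u,c'')$ with $c''\ne c$ and $(v,c'')$ with $c''\ne c'$. It is one at every other non-fail state. All thresholds are $1/6$, and $g_0=0$.

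Balls around deterministic rows are singletons. The adversary can bias each coin by $\sqrt\rho/2$ in either direction, since $\mathrm{KL}\le\chi^2=\rho$ for such a coin. By Hoeffding's inequality, it can force either majority except with probability $e^{-N/2}$.

**Colorable graphs.** Use a proper coloring with a uniformly random permutation of the colors. For each signal, with probability $1/6$ no state of reward zero is reachable. So all constraints hold.

**Graphs far from colorable.** Fix any policy, and let $\mathbb P$ be its law when all coins are biased toward heads. Against the signal $(uv,c,c')$, bias toward heads until the agent selects $c_u\ne c$ or $c_v\ne c'$, and then bias toward tails. The signal's value is at most
$$\mathbb P(\text{all vertices are passed},\ c_u=c,\ c_v=c')+(N+1)e^{-N/2}+N(L+1)/H .$$
The last two terms are $o(1)$. Averaged over the signals, the first term is at most $(1-\delta_0)/6$. So some constraint is violated by $\delta_0/6-o(1)$.

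Evaluating the output of an algorithm with accuracy $\epsilon_0=\delta_0/12$ therefore distinguishes the two cases. ∎
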